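# Search Lower Bounds for Semantic Embeddings in Small Tractable Algebras

Claude

*Autonomous unpublished manuscript*

## Abstract

A semantic embedding states a problem as sentences of an algebra. Whatever these sentences do not settle is left to a scope sentence and has to be settled by search. Here we ask how much search can be saved by choosing the embedding, and the algebra itself, as well as possible. For every odd prime $q$ and every large $t\ge q$ we give a completion puzzle, of size polynomial in $t$, whose unsolvable clue sets are refuted without search in the cyclic group with $q$ elements. Take instead any tractable algebra with fewer than $q$ elements and operations of arity below $q$, and any embedding of size at most $2^t$. We prove that almost every clue set from a fixed distribution of unsolvable ones then takes more than $2^t$ steps to refute, even if all consequences of the algebraic sentences are free. The bound is unconditional. It holds for backtracking, and for clause learning with at most $t$ auxiliary sentences in each clause. The backtracking bound carries over to the Hamiltonian Path problem.

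## 1 Introduction

A semantic embedding translates a problem into the language of an algebra, so that the laws of the algebra draw some of the conclusions for us. Martin-Maroto and de Polavieja [1] developed this idea for semilattices, using the atomized models of [2]. Their embeddings have two parts. The embedding set $R$ consists of atomic sentences, whose consequences are easy to compute. The scope sentence $\Xi$ holds the disjunctions, such as "every cell has a digit", and these call for search.

The examples in [1] show that the balance between the two parts is a matter of design. New constants and new sentences can move work from the search to the algebra. Another algebra can do the same: a group adds up equations that a semilattice has to examine case by case. It is natural to hope that a good enough design always leaves little search.

Here we show that it does not, as long as the algebra is tractable and small. Given an odd prime $q$ and a large $t\ge q$, we construct a puzzle with polynomially many cells in $t$ and digits in $\mathbb Z_q$. In the group $\mathbb Z_q$ it has a short embedding that refutes unsolvable clues with no search. In every tractable algebra with fewer than $q$ elements and arities below $q$, every embedding of size at most $2^t$ leaves a search of more than $2^t$ steps (Theorem 8). The threshold on the number of elements is therefore exact, and the algebra may grow as a fixed small power of the size of the puzzle.

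The solver gets all consequences of $R$ for free. It may backtrack on any sentence listed in the embedding. Alternatively, it may learn clauses that mention any number of cells and up to $t$ auxiliary sentences. We do not know whether this last restriction can be removed, or whether one problem is hard for tractable algebras of every polynomial size.

Earlier lower bounds are mainly of two kinds. Bounds on search, such as Urquhart's [3], concern one fixed encoding. Bounds for all encodings concern one fixed kind of inference and allow no search. Unit propagation, which is inference in semilattices, is limited by monotone circuit size [4, 5, 6], and linear algebra is limited by monotone span program size [6, 7]. Theorem 8 lets the encoding, the algebra and the search vary together.

The proof goes through systems of local views, a modular form of Ó Conghaile's cohomological consistency [8]. Theorem 7 says that any small embedding admits such a system for most of our unsolvable clue sets. Theorem 6 says that a tractable algebra with $d$ elements cannot tell such a system from a solution, once the views exceed the arity of the constraints by about $d^3$ features. Whether one consistency method handles all tractable templates is the subject of [9, 10, 11], and we claim no priority for the fixed-template form of Theorem 6. We need the polynomial dependence on $d$, and we derive it from a theorem of Zhuk.

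The paper is arranged as follows. Section 2 defines embeddings and refutations, and Section 3 illustrates them. Sections 4 and 5 describe the hard problems. Section 6 states two results taken from the literature. Sections 7 and 8 develop systems of views and triangular algebras. Section 9 proves the main theorems.

## 2 Definitions

Let $A$ be a finite algebra, whose elements may be named by nullary operations, and let $C$ be a set of constants. A *duple* $r$ is a pair of terms over $C$, read as an equation. We write $r^+$ for the equation and $r^-$ for its negation. In a semilattice, $a\le b$ is the equation $a\odot b=b$.

**Definition 2.1.** An *atom* is a map $\phi:C\to A$, extended to terms. It *discriminates* a duple if it gives different values to the two sides. A *model* is a set of atoms, possibly empty. It satisfies $r^-$ if one of its atoms discriminates $r$, and it satisfies $r^+$ otherwise.

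For the two-element semilattice these are the atomized models of [1, 2], with $\phi^{-1}(1)$ as the upper constant segment of $\phi$. Embeddings in arbitrary semilattices are therefore covered by an algebra with two elements.

**Definition 2.2.** A *weak near-unanimity operation* (WNU) is an idempotent operation $w$ of arity $n\ge3$ such that $w(x,\dots,x,y,x,\dots,x)$ does not depend on the position of $y$. The algebra $A$ is *tractable* if some WNU is a homomorphism $A^n\to A$. It is *$q$-small* if it has fewer than $q$ elements and its operations have arity below $q$.

For a fixed algebra with finitely many operations and all elements named, this is the dividing line of the dichotomy theorem. Deciding whether a set of positive and negative duples has a model takes polynomial time if $A$ is tractable [12, 13], and is NP-complete otherwise [15, 16].

A *problem* is a finite set $\Gamma$ of *clues* together with a family of subsets of $\Gamma$, its *solutions*. A clue set $\alpha\subseteq\Gamma$ is *unsolvable* if no solution contains it.

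**Definition 2.3.** An *embedding* of a problem in $A$ consists of:

- a set $R=R^+\cup R^-$ of positive and negative duples;
- a duple for each clue, which we identify with the clue;
- a set $\Lambda$ of *auxiliary duples*;
- a *scope sentence* $\Xi$, which is a conjunction of clauses over $\Gamma\cup\Lambda$.

Every solution $S$ must have a model of $R\wedge\Xi$ in which the clues that hold are exactly those of $S$. The *size* of the embedding is its total number of symbols.

The set $\Gamma$ is the separator set of [1]. There it is also required that every model of $R\wedge\Xi$ describes a solution. Our lower bounds do not need this.

### 2.1 Refutations

**Definition 2.4.** A *lemma* is a clause over $\Gamma\cup\Lambda$ that is true in every model of $R$. A *refutation* of $\alpha$ is a resolution derivation of the empty clause from lemmas, clauses of $\Xi$ and the unit clauses $\gamma\in\alpha$. Its *length* is its number of clauses. Its *auxiliary width* is the largest number of duples of $\Lambda$ in one clause.

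This is resolution modulo a theory, as in [17]. Tree-like refutations describe backtracking that abandons a branch as soon as its choices have no model together with $R$. General refutations also describe solvers that learn clauses and reuse them. A lemma costs one step however many constants and sentences are needed to justify it. If the solver reasons only about the separator set, the auxiliary width is zero.

## 3 A trivial example

Take four cells $a,b,c,d$ with digits in $\mathbb Z_3$ and the rules $c=a+b$ and $d=a+b$. The clue set $\{c=0,\ d=1\}$ is unsolvable.

*First embedding.* Use a semilattice with a constant $G$ for the grid, and read $a_i\le G$ as "$a$ holds $i$". Let $R^+$ contain
$$c_{i+j}\odot d_{i+j}\le a_i\odot b_j\odot G .$$
Let $R^-$ forbid two digits in a cell, and let $\Xi$ ask for at least one. The two clues have a model together with $R$. To refute them we can go through the nine choices for $a$ and $b$.

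*Second embedding.* Add the duples $d_i\le c_i\odot G$. Now a single lemma contradicts the clues.

*Third embedding.* Use the group $\mathbb Z_3$, with the two rules as $R^+$ and $0\ne1$ as $R^-$. A single lemma contradicts any unsolvable clue set.

Any particular clue set can be made easy by adding a sentence about it. This is why the hard clue sets below are random.

## 4 The Codeword Completion Problem

From now on $t$ is an integer larger than a suitable absolute constant, $q\le t$ is an odd prime, and
$$k=t^6,\qquad m=t^8 .$$

*The base system.* Take a connected cubic graph with $O(k)$ vertices such that deleting any $12k$ edges leaves a component with more than half of the vertices. A cubic expander of suitable size has this property. Orient the edges and put $\epsilon_{ve}=1$ if $e$ leaves $v$ and $\epsilon_{ve}=-1$ if it enters $v$. Let $\chi_v$ be $1$ at one vertex and $0$ at the others. A *flow* $f$ gives each edge a value in $\{0,\dots,q-1\}$. It is *balanced* at $v$ if $\sum_{e\ni v}\epsilon_{ve}f_e\equiv\chi_v \pmod q$.

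We write these conditions in binary. Let $q=\sum_{j<b}q_j2^j$, where $b$ is the bit length of $q$. For each vertex $v$ and each $j<b$ take the equation
$$\sum_{e\ni v}\epsilon_{ve}z_{e,j}-\chi_v[j=0]-q_jy_v+c_{v,j}-2c_{v,j+1}=0 \pmod q. \tag{1}$$
Here $c_{v,0}=c_{v,b}=0$. Each $y_v$, and each other $c_{v,j}$, abbreviates an expression $-8+z+2z'+4z''+8z'''$ in four new unknowns.

Number all the unknowns $z_1,\dots,z_\nu$. Then $\nu\le t^7$, there are at most $\nu$ equations, and each has at most 15 unknowns. The system has no solution in $\mathbb Z_q$, because adding the equations with weights $2^j$ gives $-1=0$.

A flow $f$ determines bits $z(f)\in\{0,1\}^\nu$. The $z_{e,j}$ are the binary digits of $f_e$. If $f$ is balanced at $v$, then $y_v=(\sum_e\epsilon_{ve}f_e-\chi_v)/q$, and the $c_{v,j}$ are the carries that make (1) true over the integers. These numbers have absolute value at most 7. If $f$ is not balanced at $v$, we set them to zero. Each $z_i(f)$ depends on one edge, or on the three edges at one vertex.

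*The puzzle.* Take unknowns $x_{i,j}$ for $i\in[\nu]$ and $j\in[m]$. A *form* $\lambda$ is a base equation together with a choice of one $x_{i,j}$ for each $z_i$ in it. We write $\lambda(x)$ for the linear part of the equation evaluated at the chosen unknowns. Each form has two *cells*, so there are at most $2t^{127}$ cells.

A *codeword* is a filling of the cells with digits in $\mathbb Z_q$ such that, for some $x\in\mathbb Z_q^{\nu\times m}$, the two cells of every form $\lambda$ add up to $\lambda(x)$. The clues of the problem $P_{q,t}$ are the statements "this cell holds this digit". Its solutions are the codewords.

*The random clue set.* A *pointer* is an element $\beta\in[m]^\nu$. It selects the unknowns $x_\beta=(x_{i,\beta_i})_{i\in[\nu]}$, and hence one form for each base equation. A *mask* chooses, for every form, one of its two cells and a digit for that cell.

Choose a pointer and a mask uniformly and independently. For each selected form, write the digit of the mask in the chosen cell, and fill the other cell so that the sum is the value demanded by the base equation. Let $\boldsymbol\alpha$ be the resulting clue set. It is always unsolvable, since a codeword containing it would give a solution $x_\beta$ of (1).

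## 5 Hamiltonian Path

For a given graph, let the clues be its edges and let the solutions be its Hamiltonian paths. This is the interpretation $e\le P$ used in [1].

Codewords can be recognized in polynomial time. Hence there is a CNF formula of size polynomial in $t$, with a variable for each clue of $P_{q,t}$, whose satisfying assignments project exactly onto the codewords.

Apply the textbook reduction to undirected Hamiltonian paths [27], with two pendant vertices to fix the ends. Each variable has an edge that records the direction in which its gadget is crossed. Every satisfying assignment is recorded by some Hamiltonian path, and every Hamiltonian path records a satisfying assignment. Call the graph $G_{q,t}$.

An embedding of the Hamiltonian Path problem of $G_{q,t}$ is then an embedding of $P_{q,t}$ of the same size. We keep as clues the edges that record clues of $P_{q,t}$, and we move the other edges to $\Lambda$.

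## 6 Prerequisites

**Theorem 1.** *There is an absolute constant $K$ with the following property. Let $0<\eta\le1/2$, and let $\mathcal F$ be a nonempty family of sets of size at most $\nu$. Suppose that every nonempty set $Y$ lies in at most a fraction $(K\log(\nu/\eta))^{-|Y|}$ of the members of $\mathcal F$. Then a uniformly random subset of the ground set contains a member of $\mathcal F$ with probability at least $1-\eta$.*

*Proof.* This is the spread lemma [18, 19], in the form used in [20]. ∎

The second result concerns finite algebras $(D,w)$ whose only operation is a WNU, of a common arity $n$. Write $x\circ y=w(x,\dots,x,y)$. The operation is *special* if $x\circ(x\circ y)=x\circ y$.

For a prime $p$ dividing $n-1$, let $\mathbf Z_p$ be $\mathbb F_p$ with $w=x_1+\dots+x_n$. The term
$$[x,y,z]=w(x,y,\dots,y,z)$$
acts as $x-y+z$ on $\mathbf Z_p$. Iterating it gives, for each integer $c\ge0$, a term that acts as $cx+(1-c)y$ on all these algebras at once.

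An *instance* has variables $x$ with algebras $D_x$, and constraints that are subalgebras of products of these algebras. A relation is *subdirect* if it projects onto each factor. A *path* $x_0,Q_1,x_1,\dots,Q_j,x_j$ through constraints $Q_i$ *connects* $a_0$ to $a_j$ if there are intermediate values with each $(a_{i-1},a_i)$ in the projection of $Q_i$ on $(x_{i-1},x_i)$. An instance is:

- *cycle-consistent* if its constraints are subdirect and every closed path connects every value to itself;
- *linked* if any two values of a variable are connected by some path;
- *fragmented* if its variables split into two nonempty parts with no constraint meeting both;
- *irreducible* if every instance made of projections of its constraints is fragmented, is linked, or has a subdirect solution set.

A *relaxation* of an instance $I$ is an instance whose variables are mapped to variables of $I$ with the same algebras. Under this map, each of its constraints must either become a consequence of one constraint of $I$, on variables of that constraint, or become a condition on one variable that is always true.

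**Theorem 2 (Zhuk).** *Let $I$ be an instance without solutions over algebras with a special WNU. Suppose that all its relaxations are cycle-consistent and irreducible. Then there are a prime $p$ dividing $n-1$ and a relaxation $\Upsilon$ whose solution set is not subdirect, with the following property. For each constraint $Q$ of $\Upsilon$ and each variable $x$ of $Q$ there are a congruence $\sigma$ of $D_x$ and a subalgebra $\zeta\le D_x^2\times\mathbf Z_p$ such that:*

*i) $Q$ is closed under changing the $x$-entry of a tuple within its $\sigma$-class;*

*ii) the projection of $\zeta$ to $D_x^2$ properly contains $\sigma$;*

*iii) for $(a,b,c)\in\zeta$, we have $(a,b)\in\sigma$ if and only if $c=0$.*

*Proof.* We use the terminology of [14]. Weaken $I$ until it is crucial, and apply the main inductive theorem of [14, Section 3.3] with the trivial reduction. Its alternative (1b) is excluded because there are no solutions. Alternative (1c) gives an expanded covering with a linked connected subinstance $\Upsilon$ whose solution set is not subdirect.

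Constraints of a connected instance are rectangular, which is (i) for $\sigma=\operatorname{Con}(Q,x)$. By [14, Lemma 34], these congruences are perfect linear and any two of them are joined by a bridge. Perfect linearity is (ii) and (iii) for some prime, the projection of $\zeta$ being the least $\sigma$-stable subalgebra $\sigma^*\supsetneq\sigma$ of $D_x^2$.

It remains to see that the primes agree. A bridge from $\sigma_1$ to $\sigma_2$ is a subalgebra of $D_1^2\times D_2^2$, stable under both congruences, whose two projections properly contain them. In each of its tuples, the first pair lies in $\sigma_1$ exactly when the second lies in $\sigma_2$.

The first pairs that have a partner in $\sigma_2^*$ form a stable subalgebra properly containing $\sigma_1$, so they include $\sigma_1^*$. Hence the bridge has a tuple $u$ with both pairs in $\sigma_i^*\setminus\sigma_i$. It also has a tuple $u_0$ with both pairs in $\sigma_i$. If $p_1\ne p_2$, take a term $\tau(x,y)$ acting as $x$ on $\mathbf Z_{p_1}$ and as $y$ on $\mathbf Z_{p_2}$. By (iii), the first pair of $\tau(u_0,u)$ is in $\sigma_1$ and the second is not in $\sigma_2$. This is impossible. ∎

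## 7 Systems of views

Consider a finite set of *features*, each with a finite range of values. A *$p$-weighting* of level $\ell$ gives a weight $\mu(a)\in\mathbb F_p$ to each assignment $a$ of at most $\ell$ features. For every set $U$ of at most $\ell$ features that contains the domain of $a$, the weights of the extensions of $a$ to $U$ must add up to $\mu(a)$.

A weighting is the same as a linear functional on the sums of functions of at most $\ell$ features. To see this, fix a default value for each feature. The indicators of the assignments that avoid default values are linearly independent, and those with domain inside $U$ span the functions of $U$.

**Definition 7.1.** An *$\ell$-system* is a set $H$ of assignments of at most $\ell$ features, called *views*, that contains the empty assignment and has the following property. For each view $a$ and each prime $p<q$, some $p$-weighting of level $\ell$ vanishes outside $H$, gives $a$ weight 1, and gives weight 0 to every other assignment with the same domain.

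**Lemma 7.1.** *Let $H$ be an $\ell$-system.*

*i) Restrictions of views are views. Every view extends to a view on any larger set of at most $\ell$ features.*

*ii) Let $b$ be a view on $j$ features. The assignments $a$ of at most $\ell-j$ features such that $a\cup b$ is a view form an $(\ell-j)$-system, written $H|b$.*

*Proof.* (i) In a weighting for $a$, each restriction of $a$ has weight 1, and some extension to the larger set has nonzero weight.

(ii) If $\mu$ is a weighting for $a\cup b$, use $a'\mapsto\mu(a'\cup b)$, with value 0 when $a'$ disagrees with $b$. ∎

## 8 Triangular algebras

An algebra $(D,w)$ with a WNU is *triangular* over $\mathbb F_p$ if $x\circ y=y$ and $D$ can be identified with $\mathbb F_p^h$, for some $h\ge0$, so that
$$w(x^1,\dots,x^n)_i=x^1_i+\dots+x^n_i+g_i ,$$
where $g_i$ depends only on coordinates below $i$. If $h\ge1$, idempotence gives $n\equiv1\pmod p$. The identity $x\circ y=y$ gives the Maltsev identities $[x,x,y]=[y,x,x]=y$.

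A *polynomial* of $(D,w)$ is a term in one variable and elements of $D$. Its *coefficient* is the number of occurrences of the variable, modulo $p$. On a triangular algebra, a polynomial with coefficient $c$ sends $x_i$ to $cx_i$ plus a function of lower coordinates. So either it is a permutation or its $h$-th iterate is constant.

The next theorem is a converse. It is a form of the description of E-minimal algebras in [21], and we include a direct proof.

**Theorem 3.** *Let $w$ be a special WNU on a finite set $D$, of arity $n\equiv1\pmod p$. If every polynomial with nonzero coefficient is a permutation, then $(D,w)$ is triangular over $\mathbb F_p$.*

*Proof.* The map $y\mapsto x\circ y$ is an idempotent permutation, so it is the identity, and the Maltsev identities hold. We use induction on $|D|$. For $|D|>1$, take distinct elements $a,b$ related by a minimal nonzero congruence.

*A polynomial $f$ with coefficient 0 has $f(a)=f(b)$.* Suppose not. The pairs $(gf(a),gf(b))$, with $g$ a polynomial, form a reflexive subalgebra of $D^2$. In a Maltsev algebra this is a congruence, and by minimality it contains $(a,b)$. So some $gf$ fixes both $a$ and $b$. Then $[y,gf(y),a]$ has coefficient 1 and sends both $a$ and $b$ to $a$, a contradiction.

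*Two polynomials $f,f'$ with the same coefficient that agree at $a$ also agree at $b$.* The previous claim gives $[f(b),f'(b),a]=a=[f'(b),f'(b),a]$, and the bracket is injective in its first argument.

Put $\pi_y(x)=[x,a,y]$, so that $\pi_a$ is the identity, and put $\pi=\pi_b$. Applying the second claim to polynomials in $y$ gives $\pi^p=\mathrm{id}$ and
$$w(x^1,\dots,\pi x^j,\dots,x^n)=\pi\,w(x^1,\dots,x^n)$$
for every $j$. If $\pi$ fixed some $x$, then $\pi a=\pi w(x,\dots,x,a)=w(\pi x,x,\dots,x,a)=a$. But $\pi a=b$.

The orbits of $\pi$ therefore have size $p$ and form a congruence. The quotient inherits the hypothesis, so it is triangular. Choosing a point in each orbit supplies the last coordinate. ∎

Products of triangular algebras have a useful grading, in the spirit of [22]. Let $\mathbb A=V_1\times\dots\times V_h$ be a product of finite vector spaces over $\mathbb F_p$. Give the coordinates of $V_i$ the weight $\omega_i=(3p)^{i-1}$. In the rest of this section, the *degree* of a function is the weighted degree of its ordinary polynomial over $\mathbb F_p$ with exponents below $p$.

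We call $\mathbb A$ *layered* if it has a Maltsev operation
$$[x,y,z]_i=x_i-y_i+z_i+g_i(x_{<i},y_{<i},z_{<i}),\qquad \deg g_i<\omega_i .$$
Any finite product of triangular algebras over $\mathbb F_p$ is layered, with $V_i$ collecting the $i$-th coordinates, because $3(p-1)\sum_{j<i}\omega_j<\omega_i$. A subset of $\mathbb A$ is *closed* if the bracket preserves it.

**Theorem 4.** *Every nonempty closed subset of a layered space has the form*
$$Q=\{x:\ x_i\in\eta_i(x_{<i})+K_i\ \text{ for all } i\},$$
*where $K_i$ is a subspace of $V_i$ and $\deg\eta_i<\omega_i$. In particular, subalgebras of triangular algebras are triangular.*

*Proof.* We use induction on $h$. Let $\bar Q$ be the projection of $Q$ to the first $h-1$ layers. If $(y,v+u)$, $(y,v)$ and $(y',v')$ lie in $Q$, so does their bracket $(y',v'+u)$. Hence the fibers over $\bar Q$ are cosets of one subspace $K_h$. Let $\eta_h(y)$ be the point of the fiber in a fixed complement of $K_h$. For each coordinate $\eta$ of $\eta_h$, the function
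$$\eta([x,y,z])-\eta(x)+\eta(y)-\eta(z) \tag{2}$$
on $\bar Q^3$ is a linear image of $g_h$.

The coordinates $x_i-\eta_i(x_{<i})$ identify $\bar Q$ with $K_1\times\dots\times K_{h-1}$. This change of coordinates and its inverse alter layer $i$ only by terms of degree below $\omega_i$. So $\bar Q$ is layered in the new coordinates, and (2) has degree below $\omega_h$.

Suppose that $\eta$ has degree at least $\omega_h$ in these coordinates, and let $\eta^*$ be its part of highest degree. Taking that degree in (2) and setting $y=0$ gives $\eta^*(x+z)=\eta^*(x)+\eta^*(z)$. An additive polynomial with exponents below $p$ is linear, so its degree is below $\omega_h$. This contradiction completes the induction.

For a subalgebra of a triangular algebra, each $K_i$ is $0$ or $\mathbb F_p$. In the coordinates $x_i-\eta_i(x_{<i})$ with $K_i\neq0$, the operation $w$ again has triangular form. ∎

Write $I_e(Q)$ for the space of functions of degree at most $e$ that vanish on $Q$.

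**Theorem 5.** *For any nonempty finite family of closed sets $Q_j$ in a layered space of height $h$,*
$$I_e\Big(\bigcap_jQ_j\Big)\subseteq\sum_jI_{e+(3p)^h}(Q_j).$$

*Proof.* The claim is clear if $h=0$ or if some $Q_j$ is empty. Otherwise use induction on $h$. Write points as $(y,v)$ with $v\in V_h$, and let $\eta_j(y)+K_j$ be the fiber of $Q_j$ over $y\in\bar Q_j$, as in Theorem 4.

Let $\iota:V_h\to\bigoplus_jV_h/K_j$ be the diagonal map, and choose a linear map $S$ with $\iota S\iota=\iota$. Put
$$b(y)=(\eta_j(y)+K_j)_j,\qquad E(y,v)=\iota v-b(y),\qquad \delta(y)=(1-\iota S)b(y)=-(1-\iota S)E(y,v).$$
Each coordinate of $E$ lies in some $I_{\omega_h}(Q_j)$. Let $W=\bigcap_j\bar Q_j$. The projection of $\bigcap_jQ_j$ is $W_0=\{y\in W:\delta(y)=0\}$.

On $W$ we have $b([x,y,z])=b(x)-b(y)+b(z)+\iota g_h$, and so $\delta([x,y,z])=\delta(x)-\delta(y)+\delta(z)$. Therefore, for each linear functional $\xi$, the set $W_\xi=\{y\in W:\xi\delta(y)=0\}$ is closed. The intersection of these sets is $W_0$.

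Let $P\in I_e(W_0)$. By induction, $P$ is a sum of functions $P_\xi\in I_{e+\omega_h}(W_\xi)$. Write
$$P_\xi=P_\xi(\xi\delta)^{p-1}+P_\xi\big(1-(\xi\delta)^{p-1}\big).$$
The first term lies in $\sum_jI_{e+p\omega_h}(Q_j)$, since $\xi\delta$ is a linear combination of coordinates of $E$. The second lies in $I_{e+p\omega_h}(W)$, and hence by induction in $\sum_jI_{e+(p+1)\omega_h}(\bar Q_j)$. As $(p+1)\omega_h\le(3p)^h$, the function $P$ lies in the required sum. This holds for every $e$.

Finally let $P\in I_e(\bigcap_jQ_j)$, and put $\psi(y,v)=(y,v-SE(y,v))$. Telescoping each monomial writes $P-P\circ\psi$ as a sum of multiples of coordinates of $E$, each of degree at most $e$. The map $\psi$ sends $W_0\times V_h$ into $\bigcap_jQ_j$. So when $P\circ\psi$, which has degree at most $e$, is expanded in monomials of $v$, every coefficient vanishes on $W_0$. Apply the previous paragraph to each coefficient with its own degree, and multiply back by the monomial. ∎

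## 9 Theorems

The first theorem turns views into a solution. Its last step uses consistent retractions, which are due to Maróti [23] and were combined with central quotients by Bulatov [12].

**Theorem 6.** *Let $w$ be a WNU on a set $A$ with $d<q$ elements. Let $H$ be an $\ell$-system on features with range $A$, where $s\ge1$ and $\ell\ge s+d^3+2d$. Consider constraints preserved by $w$, each on at most $s$ features and satisfied by every view on those features. Then the constraints have a common solution.*

*Proof.* Call an instance *derived* from $H$ if it has the following form. Each variable $x$ has an algebra $D_x$ with at most $d$ elements, a feature $v(x)$, and a map $g_x$ from the views of that feature to $D_x$. The variables of each constraint lie over at most $s$ features, and the constraint contains the image of every view on those features. Relaxations of derived instances are derived.

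We prove the following claim by induction on $\kappa$, for all arities of the WNU at once.

> If $\ell\ge s+d^3+2(\kappa-1)$, then a derived instance has a solution whenever each of its algebras is triangular or has at most $\kappa$ elements.

The theorem is the case $\kappa=d$.

*Step 1: the case $\kappa=1$.* All the algebras are triangular. Fix a prime $p$ that occurs. Take a binary term acting as $cx+(1-c)y$, where $c\equiv1\pmod p$ and $c\equiv0$ modulo the other primes that occur. Its $d!$-th iterate in $x$ equals $x$ on the algebras over $\mathbb F_p$ and $y$ on the others. So each constraint is the product of its parts for the different primes, and we may assume that only $p$ occurs.

View the constraints as closed subsets $Q_j$ of $\prod_xD_x$. The height $h$ satisfies $p^h\le d$, so $(3p)^h\le d^3$. If there is no solution, Theorem 5 gives $1=\sum_jP_j$ with $P_j\in I_{d^3}(Q_j)$.

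Extend each $g_x$ arbitrarily to $A$ and substitute. Then $P_j$ becomes a sum of functions of at most $d^3$ features. It is unchanged when multiplied by the indicator that the features of $Q_j$ do not form a view. By Lemma 7.1(i), it is therefore a combination of indicators of non-views on at most $s+d^3$ features. A $p$-weighting for the empty view now gives $1=0$.

*Step 2: consistency.* Let $\kappa\ge2$. Replace $w$ by the complete $n$-ary tree of copies of $w$ of depth $d!$. This is a special WNU, and triangular algebras remain triangular. Then shrink each $D_x$ to the subalgebra generated by the image of $g_x$. All constraints are now subdirect.

Let $b$ be a view of $v(x)$. *Every path from $x$ to $y$ connects $g_x(b)$ to every value that $g_y$ takes on $H|b$.* To see this, start from a view of $v(y)$ in $H|b$ and extend it backwards, one constraint at a time. We end at a view of $v(x)$ in $H|b$, which must be $b$.

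The values that a closed path connects to themselves form a subalgebra, and we have just seen that it contains the generators. So the instance is cycle-consistent.

Now take an instance $I'$ made of projections of constraints, neither fragmented nor linked. Fix a variable $x$ of $I'$ and a view $b$ of $v(x)$. For each variable $y$ choose a path in $I'$ from $x$ to $y$, using the empty path for $x$. Let $U_y$ be the subalgebra of values to which this path connects $g_x(b)$.

Each $U_y$ is proper. Otherwise all values of $y$ would be connected, and subdirectness would make $I'$ linked. The restriction of $I'$ to the $U_y$ is derived from $H|b$. By Theorem 4 and induction it has a solution, and in this solution $x=g_x(b)$. The solutions of $I'$ form a subalgebra, so they are subdirect. This proves irreducibility.

The same arguments apply to every relaxation. If there is no solution, Theorem 2 gives a prime $p$ and a derived instance $\Upsilon$. Its solution set is not subdirect, so there are a variable $x_0$ and a view $b$ such that no solution of $\Upsilon$ has $x_0=g_{x_0}(b)$. We will construct such a solution. Let $H'=H|b$, and let $D'_x$ be the subalgebra generated by the values of $g_x$ on $H'$. Note that $D'_{x_0}=\{g_{x_0}(b)\}$.

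*Step 3: near solutions.* For a constraint $Q$ of $\Upsilon$ and a variable $x$ of $Q$, let $\theta_{Q,x}$ be equality if $D_x$ is triangular. Otherwise let it be the equivalence relation generated by the projection of $\zeta$ to $D_x^2$. This is a congruence different from equality.

Call $y\in\prod_xD'_x$ a *near solution* if every constraint $Q$ has a tuple that is $\theta_{Q,x}$-equivalent to $y$ at each of its variables $x$. Near solutions form a subalgebra. We claim that it is subdirect in $\prod_xD'_x$.

Fix a variable $x_1$ and a view $b_1$ of $v(x_1)$ in $H'$. Let $D''_x$ be generated by the values of $g_x$ on $H'|b_1$. Form an instance with variables $(Q,x)$ and algebras $D''_x/\theta_{Q,x}$, with two kinds of constraints:

- for each $Q$, the image of $Q$ restricted to the $D''_x$;
- for each $x$, the image of $D''_x$ in $\prod_QD''_x/\theta_{Q,x}$.

This instance is derived from $H'|b_1$, and its algebras are triangular or have fewer than $\kappa$ elements. By induction it has a solution, which gives a near solution with $y_{x_1}=g_{x_1}(b_1)$. These values generate $D'_{x_1}$, so the claim follows.

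*Step 4: retraction.* Let $\tau(u,y^1,\dots,y^j)$ be a term that acts as $u$ on $\mathbf Z_p$. For near solutions $y^1,\dots,y^j$, define polynomials of the algebras $D'_x$ by
$$f_x(u)=\tau(u,y^1_x,\dots,y^j_x).$$

This family preserves every constraint $Q$ restricted to the $D'_x$. Indeed, $(u,u,0)\in\zeta$ for all $u$. Applying $\tau$ inside $\zeta$ shows that changing a parameter along a pair in the projection of $\zeta$ changes the value only within its $\sigma$-class. The same follows for changes within a class of $\theta_{Q,x}$. By such changes we can move all the parameters into $Q$, and Theorem 2(i) applies.

Suppose that $D'_x$ is not triangular. By Theorem 3 it has a polynomial with nonzero coefficient that is not a permutation. Iterate the underlying term $p(p-1)$ times in its variable. The result acts as $u$ on $\mathbf Z_p$ and is still not a permutation of $D'_x$. By Step 3 its parameters extend to near solutions. So some family as above is not a permutation at $x$.

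Compose one such family for each non-triangular $D'_x$, and take an idempotent power $(e_x)$. It still preserves the constraints. Give $e_x(D'_x)$ the operation $e_x\circ w$, which is a WNU. Restrict the constraints to these sets and replace $g_x$ by $e_x\circ g_x$. The result is an instance derived from $H'$.

If $D'_x$ is triangular, then $e_x$ is the identity or a constant, so the new algebra is triangular. If it is not, then neither is $D_x$, and $|e_x(D'_x)|<|D'_x|\le\kappa$. By induction the new instance has a solution. It solves $\Upsilon$ with $x_0=g_{x_0}(b)$, a contradiction. ∎

We now return to the base system of Section 4. The next lemma is the usual averaging over local flows, as in [24]. For $\rho\in\{0,1\}^T$ with $T\subseteq[\nu]$, let $1_\rho(z)$ be the indicator of $z|_T=\rho$. From here on, degrees are unweighted.

**Lemma 9.1.** *Some of the assignments $\rho\in\{0,1\}^T$ with $|T|\le k$ can be declared admissible, in such a way that:*

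*i) every such $T$ has an admissible assignment;*

*ii) an admissible assignment satisfies every base equation whose unknowns it covers;*

*iii) for each admissible $\rho$ and each prime $p<q$, there is a linear functional $L$ on the functions $\{0,1\}^\nu\to\mathbb F_p$ of degree at most $3k$ such that $L(1_\rho)=1$, and $L(1_{\rho'}P)=0$ whenever $\rho'$ is inadmissible and $\deg P\le2k$.*

*Proof.* Let $F$ be a set of at most $12k$ edges, and choose a vertex $v$ in the large component left by deleting $F$. Let $Z_F$ be the set of restrictions to $F$ of the flows balanced everywhere except at $v$. It is a nonempty affine space over $\mathbb Z_q$. It does not depend on $v$, because the imbalance can be moved along a path that avoids $F$.

For $F'\subseteq F$, restriction is an affine map from $Z_F$ onto $Z_{F'}$. Since $|Z_F|$ is a power of $q$, the uniform measures on the sets $Z_F$ form a $p$-weighting. Let $L_0$ be its functional.

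Let $F(T)$ be the set of at most $3|T|$ edges used to define $z(f)|_T$. Call $\rho$ admissible if it equals $z(f_0)|_T$ for some $f_0\in Z_{F(T)}$. Part (i) is immediate. If $T$ covers an equation at a vertex, deleting $F(T)$ isolates that vertex, so $f_0$ is balanced there. This gives (ii).

For (iii) put
$$L(P)=|Z_{F(T)}|\;L_0\big([f|_{F(T)}=f_0]\,P(z(f))\big).$$
Each monomial of $P$ gives a function of at most $3k+9k$ edges, so $L$ is defined, and $L(1_\rho)=1$. If $\rho'$ is inadmissible, then $1_{\rho'}$ times a monomial gives a function that vanishes on the corresponding set $Z_F$. ∎

The next theorem produces views. Its cleaning and density steps follow the lifting theorems of [25, 20]. Its dimension count is in the spirit of the rank argument of [7].

**Theorem 7.** *Let the features be arbitrary functions of $x\in\{0,1\}^{\nu\times m}$, with fewer than $2^{4t}$ pairs (feature, value) in total. For all but a fraction $2^{-t}$ of the pointers $\beta$, there is a $t^4$-system with the following property. For every view and every base equation, some $x$ realizes the view and has $x_\beta$ satisfying the equation.*

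*Proof.* Let $M=\nu m$. There are at most $N=2^{4t^5}$ assignments $a$ of at most $t^4$ features. Put
$$\delta=\frac{2^{-k-1}}{N(2M+1)^k},\qquad\text{so that}\qquad\log(1/\delta)=O(t^6\log t).$$

*Step 1: the views.* Start with $X=\{0,1\}^{\nu\times m}$. A *piece* of $X$ is the subset that realizes a given assignment $a$ and has given values on at most $k$ coordinates. As long as some nonempty piece has uniform measure below $\delta$, delete it from $X$. Each description of a piece is used at most once, so we delete measure at most $2^{-k-1}$ in total.

Call $a$ a view for $\beta$ if, for every $T$ with $|T|\le k$, some $x\in X$ realizes $a$ and has $x_\beta|_T$ admissible. The empty assignment is a view, because every pattern on at most $k$ coordinates still occurs in $X$. Lemma 9.1(ii) gives the property in the statement. It remains to find the weightings.

Fix $a$ and a prime $p<q$. Let $\mathcal B$ be the set of pointers for which $a$ is a view but has no weighting as in Definition 7.1. We show that $\mathcal B$ has density at most $2^{-k}$. This suffices, since $Nt2^{-k}\le2^{-t}$. Suppose that the density is larger.

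*Step 2: a spread family.* Choose $T\subseteq[\nu]$ and $\beta_T\in[m]^T$ to maximize $2^{-|T|}$ times the density of $\mathcal B$ among the extensions of $\beta_T$. Let $\mathcal B'$ be the set of those extensions that lie in $\mathcal B$. Put $J=[\nu]\setminus T$ and $j=|J|$.

Comparison with the empty choice gives $|T|<k$ and $|\mathcal B'|>2^{-k}m^j$. By maximality, any values on $i$ further positions are taken by at most a fraction $(2/m)^i$ of $\mathcal B'$.

Since $a$ is a view for these pointers, there is an admissible $\rho$ on $T$ such that
$$B=\{x\in X:\ x\text{ realizes }a\text{ and }x_{i,\beta_i}=\rho_i\text{ for all }i\in T\}$$
is nonempty. This is a piece, so its measure is at least $\delta$.

*Step 3: standard monomials.* Fix a monomial order that refines degree. Call a monomial *standard* if it is not the leading monomial of a polynomial over $\mathbb F_p$ vanishing on $B$. The standard monomials are multilinear, are closed under division, and form a basis of the functions on $B$. So they make up at least a fraction $\delta$ of all multilinear monomials. Those of degree $j$ are linearly independent on $B$ modulo polynomials of lower degree.

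Write $x^{\beta,F}=\prod_{i\in F}x_{i,\beta_i}$. We claim that $x^{\beta,J}$ is standard for more than half of the pointers in $\mathcal B'$. Otherwise the supports of the nonstandard ones form a family in which any $i\ge1$ coordinates lie in at most a fraction $(4/m)^i$ of the members. As $m=t^8$, Theorem 1 applies with $\eta=\delta/2$. A random multilinear monomial would then have a nonstandard divisor with probability at least $1-\delta/2$, which is impossible.

*Step 4: a dimension count.* Consider the functions $1_{a'}\,x^{\beta,F}$ on $B$, where $1_{a'}$ indicates that $x$ realizes $a'$, the pointer $\beta$ is arbitrary, $F\subseteq J$ and $|F|\le j-k$. Their number is at most
$$N\sum_{i\ge k}\nu^im^{j-i}\le2Nt^{-k}m^j<2^{-k-1}m^j .$$
This is less than the number of standard monomials found in Step 3. Hence there is $\beta\in\mathcal B'$ such that $x^{\beta,J}$ is outside the span of these functions and the polynomials of degree below $j$. Choose $u:B\to\mathbb F_p$ orthogonal to that span, with $\langle u,x^{\beta,J}\rangle=1$.

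*Step 5: the weighting.* For $z\in\{0,1\}^\nu$ define
$$\Phi_{a'}(z)=(-1)^{|\{i\in J:\,z_i=0\}|}\sum_{x\in B,\ x_\beta=z}u(x)1_{a'}(x).$$
Expanding the indicator of $x_\beta=z$ gives
$$\Phi_{a'}(z)=1_\rho(z)\sum_{F\subseteq J}(-1)^{|F|}\,\langle u,1_{a'}x^{\beta,J\setminus F}\rangle\prod_{i\in F}(1-z_i).$$
The terms with $|F|\ge k$ vanish, so $\deg\Phi_{a'}\le2k$. For the empty assignment only $F=\emptyset$ contributes, so $\Phi_\emptyset=1_\rho$.

Take $L$ from Lemma 9.1(iii) and put $\mu(a')=L(\Phi_{a'})$. By linearity this is a weighting. All of $B$ realizes $a$, so $\mu(a)=1$ and the other assignments with the same domain have weight 0.

Suppose that $a'$ is not a view for $\beta$, as witnessed by a set $T'$. Then $\Phi_{a'}(z)=0$ whenever $z|_{T'}$ is admissible. So $\Phi_{a'}$ is the sum of the products $1_{\rho'}\Phi_{a'}$ over the inadmissible $\rho'$ on $T'$, and $\mu(a')=0$. Thus $a$ has a weighting, which contradicts $\beta\in\mathcal B$. ∎

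We can now prove the main result. The use of the mask is the standard restriction argument for variables split into shares [26]. The tree-like case is a delaying argument as in [28].

**Theorem 8.** *Let $t$ be larger than a suitable absolute constant, and let $q\le t$ be an odd prime.*

*i) The problem $P_{q,t}$ has an embedding of size polynomial in $t$ in the group $\mathbb Z_q$ with named elements, which is tractable. In this embedding every unsolvable clue set is contradicted by one lemma.*

*ii) Take any embedding of $P_{q,t}$ of size at most $2^t$ in any $q$-small tractable algebra. With probability at least $1-2^{1-t}$, the unsolvable clue set $\boldsymbol\alpha$ has no refutation of length at most $2^t$ that is tree-like or has auxiliary width at most $t$.*

*Proof.* (i) The sum of $q+1$ arguments is a WNU and a homomorphism. Use a constant for each cell and each $x_{i,j}$. Let $R^+$ say that the cells of each form $\lambda$ add up to $\lambda(x)$, let $R^-$ be $0\ne1$, and let $\Xi$ say that each cell holds some digit. Every model of $R$ has an atom, and every such atom is a codeword. So for unsolvable $\alpha$ the clause $\bigvee_{\gamma\in\alpha}\gamma^-$ is a lemma.

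(ii) *Step 1: the features.* Fix a mask. For $x\in\{0,1\}^{\nu\times m}$, take the codeword that agrees with the mask and has sums $\lambda(x)$. Let $M_x$ be a model for it, as in Definition 2.3.

For each duple $r$ of the embedding, let $\phi_{r,x}$ be an atom of $M_x$ that discriminates $r$. If there is none, let $\phi_{r,x}$ be any map $C\to A$. We use three kinds of features:

- the truth value in $M_x$ of each duple of the embedding;
- the position of the first true literal of each clause of $\Xi$;
- the value $\phi_{r,x}(\tau)$, for each duple $r$ and each subterm $\tau$ of the embedding.

There are fewer than $2^{4t}$ pairs (feature, value). The features depend on the mask but not on the pointer. So, except with probability $2^{-t}$, Theorem 7 gives a $t^4$-system $H$. We assume this from now on.

Every view is realized by some $x$, and this $x$ can be chosen so that $x_\beta$ satisfies any one base equation. Hence every clue about a cell filled by $\boldsymbol\alpha$ has, in every view that mentions it, the truth value given by $\boldsymbol\alpha$.

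Say that a view *forces* a literal if all its extensions to the truth value of that duple make the literal true. It *falsifies* a clause if it forces the negation of each literal. A small view can falsify a long clause.

*Step 2: no view $a$ on at most $9t^3$ features falsifies an initial clause.* For a unit clause of $\boldsymbol\alpha$ this was just observed. For a clause of $\Xi$, extend $a$ to the position of its first true literal and then to that literal. The extended view is realized, so it makes the literal true.

Suppose that $a$ falsifies a lemma. Let $R_a$ consist of $R$ and the negations of the literals of the lemma. Then $a$ forces every member of $R_a$.

Fix a negative duple $r$ of $R_a$. Extend $a$ to a view $b$ that also covers the truth value of $r$ and the values of $\phi_{r,x}$ on the two sides of $r$. Since $b$ is realized, these two values differ. On the features $\phi_{r,x}(\tau)$ impose the following constraints:

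- each subterm has the value computed from its immediate subterms;
- the two sides of each positive duple of $R_a$ have equal values;
- the two sides of $r$ have the values given by $b$.

These constraints have arity at most $q$. They are preserved by the WNU of Definition 2.2, since it is an idempotent homomorphism.

Every view of $H|b$ on the features of a constraint satisfies it. For a positive duple, join the view with $b$, extend it to the forced truth value of the duple, and realize it by some $x$. Then $r$ fails in $M_x$, so $\phi_{r,x}$ is an atom of $M_x$, and the positive duple holds in $M_x$. The other two cases are immediate.

The level of $H|b$ is at least $t^4-9t^3-3\ge q+q^3+2q$. By Theorem 6 the constraints have a solution. It gives an atom that discriminates $r$ and no positive duple of $R_a$. One such atom for each negative duple gives a model of $R_a$. This is a model of $R$ in which the lemma is false, a contradiction.

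*Step 3: tree-like refutations.* Start at the empty clause with the empty view and walk towards the leaves, keeping a view that falsifies the current clause. If the view forces a truth value for the resolved duple, move to the falsified premise. Otherwise both truth values occur in extensions of the view. Choose the one that falsifies the premise with the smaller subtree.

If the length is at most $2^t$, the view grows at most $t$ times. At the leaf we contradict Step 2.

*Step 4: refutations of auxiliary width at most $t$.* For each clue set that has such a refutation of length at most $2^t$, fix one. Condition on the pointer and on the part of the mask at the selected forms. This determines $\boldsymbol\alpha$ and its refutation, while the mask remains uniform and independent at the other forms.

Call a clause *wide* if it mentions cells of at least $4qt$ unselected forms. A literal about such a cell is made true by the mask with probability at least $1/(2q)$. So, except with probability $2^te^{-2t}\le2^{-t}$, every wide clause has a literal made true by the mask. That literal is true in every $M_x$. Therefore no view falsifies a wide clause.

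Call a duple *loose* unless it is a clue about a cell filled by $\boldsymbol\alpha$. A clause of the refutation that is not wide has at most $8q^2t+t\le9t^3$ loose duples.

Walk again from the empty clause, now keeping a falsifying view whose domain is the set of truth values of the loose duples of the current clause. At a resolution step, extend the view to the resolved duple, move to the falsified premise, and restrict the view to the loose duples of that premise. The restricted view still falsifies the premise, because the other duples have the same truth value in all views. The premise is not wide, so the view again has at most $9t^3$ features. We reach an initial clause and contradict Step 2.

The two exceptional events have total probability at most $2^{1-t}$. ∎

**Theorem 9.** *For every large $t$ there is a graph with $t^{O(1)}$ vertices and the following property. Take any tractable algebra with at most $t/2$ elements and operations of arity at most $t/2$, and any embedding in it of the Hamiltonian Path problem of the graph, of size at most $2^t$. Then some set of edges lies in no Hamiltonian path and has no tree-like refutation of length at most $2^t$.*

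*Proof.* Choose a prime $q$ with $t/2<q\le t$ and take the graph $G_{q,t}$. The algebra is $q$-small. By Section 5 the embedding is also an embedding of $P_{q,t}$, with the same refutations. An unsolvable clue set of $P_{q,t}$ is a set of edges that lies in no Hamiltonian path. Apply the tree-like case of Theorem 8(ii). ∎

## 10 Notation

We write $[n]$ for $\{1,\dots,n\}$. A statement in square brackets stands for its truth value, 1 or 0. A bracket with three entries is the ternary operation of Sections 6 and 8. For functions on a finite set $B$, we write $\langle u,f\rangle=\sum_{x\in B}u(x)f(x)$. Logarithms have base 2.
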